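# Minimax Rates for Binned Resonant Anomaly Detection with Multiple Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-SALAD searches for resonant anomalies using several background simulations. When its reweighting must be learned in $N$ cells of feature space from $n$ events, its finite-sample guarantee is of order $\sqrt{N/n}$. We determine how far this rate can be improved in a binned model. The cells have comparable probabilities, one of $k$ simulators has the right mass spectrum in each cell, and agreement in the sideband implies agreement in the signal region. We fix $k\ge2$ and the number of sideband bins, allow $2^d$ classifiers with $d\ll N$, and require at least of order $\log N$ events per cell in each sample. We then find the minimax generalization error, up to constants, jointly in the data and simulation sizes. With simulations about as large as the data, the best possible gain is a factor $\sqrt{\log(N/d)}$. With unlimited simulation it is $(N/d)^{1/(2k-2)}$, and reaching this takes $(N/d)^{1/(k-1)}$ times more simulation than data. The optimal method replaces the choice of a simulator by polynomial interpolation between simulators.

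## 1 Introduction

Model-agnostic resonance searches compare the events in a signal region with a reference that should contain only background. CWoLa [1, 2] takes this reference from the sidebands. SALAD [3] takes it from a simulation that is reweighted to match the data in the sidebands. Chen, Nachman and Sala [4] extended both methods to several references. Their Multi-SALAD is motivated by generators that each describe a different part of the background well.

The guarantee for Multi-SALAD [4, Theorem 2] charges for the Rademacher complexity of the reweighting class as well as that of the classifier class. If the weights are free in each of $N$ cells, this charge is of order $\sqrt{N/n}$. An analyst who knew the background could choose among $2^d$ classifiers with error of order $\sqrt{d/n}$. Ref. [4] gives no lower bound, so it leaves open where the truth lies between these rates and how much additional simulation can help.

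We answer both questions in a binned model in which some simulator is correct in each cell and the sideband is informative about the signal region. Suppose each of $k\ge2$ simulators supplies $n_{\rm sim}$ events, and put $\bar n=\min(n,n_{\rm sim})$. For fixed $k$, a fixed number of sideband bins, $d\ll N$ and $\bar n\gg N\log N$, the minimax error is of order

$$
\Psi=\varepsilon_k+\frac{\varepsilon_{\rm sim}}{\sqrt{\log(e+\varepsilon_{\rm sim}/\varepsilon_k)}},\qquad
\varepsilon_k=\sqrt{\frac N{\bar n}}\Big(\frac dN\Big)^{\frac1{2(k-1)}},\qquad
\varepsilon_{\rm sim}=\sqrt{\frac N{n_{\rm sim}}}. \tag{1}
$$

First, we give a method, Poly-SALAD, that attains (1). Next, we prove a matching lower bound, using instances in which all simulators are close to the true background. The obstruction is therefore different from the large importance weights that Multi-SALAD was designed to avoid. Finally, we let $k$ grow. With $k\ge N/d$ simulators and at least $\log_2k$ sideband bins, selecting one simulator per cell is optimal when simulation is unlimited.

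Finite simulation samples [5, 6], discrete choices of background model [7] and combinations of biased simulations [8] have all been studied in high energy physics. Minimax tradeoffs are known for testing with exact simulators [9] and with a null hypothesis specified up to a tolerance [10]. Neither treats a correct simulator that changes from cell to cell.

The closest mathematical precedents concern the two ends of (1). Gains of a square root of a logarithm are familiar for nonsmooth functionals [11, 12, 13]. Exponents that deteriorate with the number of components are familiar for finite mixtures [14, 15], and Wu and Yang [15] derive them by polynomial interpolation. We take moment matching from these works. We also use Kergin interpolation [16, 17] and unbiased estimation after frequency truncation, which goes back to Kolmogorov (see [18]). Here the interpolation nodes are unknown, vary between cells, and are observed at a second noise level. Our contribution is the resulting law (1), including its crossover, with the estimator and hard instances that establish it.

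Section 2 describes the model. Section 3 presents the method, Section 4 the lower bounds, and Section 5 open questions.

## 2 Problem Setup

An event has a discriminating feature $x\in[N]$, which we call its cell, and a resonant feature $m$. We record whether $m$ lies in the signal region $SR$ or in one of $T\ge2$ bins of the sideband $SB$. Write $K=k-1$ and index the simulators by $j=0,\dots,K$.

Simulator $j$ has law $q_j$. In cell $x$ it has a *sideband spectrum* $\theta_j(x)$, the law of the sideband bin given $x$ and $SB$. It also has a *transfer factor* $\tau_j(x)=q_j(x,SR)/q_j(x,SB)$. The data have law $p$, sideband spectrum $\theta(x)$, and

$$
p(x,SB)=a(x),\qquad p(x,SR)=a(x)\tau(x)+s(x).
$$

Here $a\tau$ is the background and $s\ge0$ is an arbitrary signal. We make three assumptions.

- **(A1) Some simulator is locally correct.** For each $x$ there is an unknown $j$ with $\theta(x)=\theta_j(x)$ and $\tau(x)=\tau_j(x)$.
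- **(A2) Interpolation is stable.** For all $i,j,x$, we have $\tau_j(x)\le1$ and $|\tau_i(x)-\tau_j(x)|\le\|\theta_i(x)-\theta_j(x)\|_1$.
- **(A3) Cells are balanced.** For a fixed $W\ge2$, all $a(x)$ and $q_j(x,SB)$ lie in $[1/(WN),W/N]$.

No simulator needs to have the right distribution of $x$. Assumption (A2) makes explicit the premise that a good sideband fit carries over to the signal region.

We observe $n$ independent events from $p$ and $n_{\rm sim}$ from each $q_j$. We write $n_{\rm sim}=\infty$ when the $q_j$ are known. Up to normalization, the SALAD loss with the true weights is

$$
L_S(h)=-\sum_x\big[p(x,SR)\log h(x)+a(x)\tau(x)\log(1-h(x))\big]. \tag{2}
$$

For an integer $d\ge1$, let $\mathcal H$ range over classes of at most $2^d$ functions $h:[N]\to[\frac14,\frac34]$. The minimax generalization error is

$$
\mathcal E=\sup_{\mathcal H}\ \inf_{\hat h}\ \sup_{p,\,q_0,\dots,q_K}\ \mathbb E\Big[L_S(\hat h)-\min_{h\in\mathcal H}L_S(h)\Big].
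$$

The infimum is over all methods, possibly randomized, that output a member of $\mathcal H$. The inner supremum is over laws satisfying (A1)–(A3).

Ref. [4] evaluates the loss of $\hat h$ with the estimated weights. That difference can be made negative by shrinking the weights, so we use the true weights in both terms.

Unless stated otherwise, $c$, $C$, $C_0$, $C_1$ and the constants in $\asymp$ depend only on $k,T,W$. We write $|\cdot|$ for the $\ell_1$ norm and put $\gamma^2=\bar n/n_{\rm sim}\le1$.

## 3 Poly-SALAD: Interpolating between Simulations

**Standard reweighting.** In this model, reweighting amounts to estimating $\tau(x)$. The direct approach selects the simulator whose empirical sideband spectrum is nearest to the data and uses its empirical transfer factor. By (A2), this has error $O(\sqrt{N/\bar n})$ in each cell, which gives the same order as the bound in [4]. The selection errors need not average out over cells, because they are biased whenever two simulators differ by about one standard deviation.

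### 3.1 Poly-SALAD Method

We accept a larger variance in each cell in exchange for a smaller bias. Fix a cell and omit $x$. If $n_{\rm sim}=\infty$, we simulate $nN$ events per simulator, which changes (1) by at most a constant factor.

#### 3.1.1 Model

Let $\nu=\bar n/(40WN)$, $\nu'=n_{\rm sim}/(40WN)$ and $\pi_j=\tau_j/(1+\tau_j)$. Collect the parameters of the cell in the rescaled vector

$$
\vartheta=\sqrt\nu\,(\theta;\ \theta_0,\dots,\theta_K,\ \pi_0,\dots,\pi_K).
$$

Subsampling (Appendix B) gives independent counts $X_i\sim{\rm Poi}(\lambda_i\vartheta_i)$. Here $\lambda_i=\sqrt\nu$ for data coordinates and $\lambda_i=\nu'/\sqrt\nu$ for simulator coordinates. It also gives independent pilot histograms $\tilde\theta$ and $\tilde\theta_j$, each based on at least $\nu$ events.

Write a general parameter as $(u,v)$, where $v=(v_0,\dots,v_K,v'_0,\dots,v'_K)$ contains the simulator coordinates. Let $\phi(t)=t/(1-t)$ on $[0,\frac12]$, extended continuously by constants, and define

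$$
f(u,v)=\min_j\big\{\sqrt\nu\,\phi(v'_j/\sqrt\nu)+|u-v_j|\big\}.
$$

This function is 4-Lipschitz, and (A1)–(A2) give $f(\vartheta)=\sqrt\nu\,\tau$.

#### 3.1.2 Transfer Factor Estimation

Fix a probability density $\kappa$ whose Fourier transform is smooth and compactly supported. For a bandwidth $\sigma\ge1$, set $f_\sigma(z)=\int f(z-y/\sigma)\kappa(y)\,dy$.

Estimating $f_\sigma$ directly without bias can cost a variance exponential in $\sigma^2$. However, (A1) says that only its values at $u=v_0,\dots,v_K$ matter, so we can replace it by a polynomial in $u$. Let $\int_{[y_0,\dots,y_l]}\psi$ denote $1/l!$ times the mean of $\psi(\sum_it_iy_i)$, where $t$ is uniform on the probability simplex. The *Kergin interpolant* of $\psi$ at $y_0,\dots,y_r$ is

$$
\mathcal K\psi(u)=\sum_{l=0}^r\int_{[y_0,\dots,y_l]}\nabla^l\psi\,[u-y_0,\dots,u-y_{l-1}]. \tag{3}
$$

We first discard distant simulators. With $\hat\rho_j=\sqrt\nu\,|\tilde\theta-\tilde\theta_j|$ and $R=\sigma^{1/K}$, keep

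$$
J=\{j:\hat\rho_j\le\min_i\hat\rho_i+R\}.
$$

Let $F_J(\cdot,v)$ be the Kergin interpolant of $f_\sigma(\cdot,v)$ at the nodes $v_j$, $j\in J$. Our estimate is $\hat\tau=\widehat{F_J}/\sqrt\nu$, where

$$
\widehat F=\sum_\alpha\partial^\alpha F(0)\prod_i\binom{X_i}{\alpha_i}\lambda_i^{-\alpha_i}. \tag{4}
$$

The sum runs over multi-indices and has finitely many nonzero terms.

#### 3.1.3 Training

Let $\hat L_S$ be (2) with $\tau$ replaced by $\hat\tau$, and with $p(x,SR)$ and $a(x)$ replaced by empirical frequencies $\hat p(x,SR)$ and $\hat a(x)$. The implied weights may be negative.

> **Algorithm 1: Poly-SALAD**
>
> **Input:** data, $k$ simulated samples, class $\mathcal H$, bandwidth $\sigma$.
> 1. In each cell, form the pilot histograms and Poisson counts.
> 2. Find $J$ and form the interpolant $F_J$.
> 3. Compute $\hat\tau$ from (4).
>
> **Output:** a minimizer of $\hat L_S$ over $\mathcal H$.

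### 3.2 Theoretical Results

The main estimate is a bias–variance tradeoff for one cell.

**Lemma 1.** *Assume (A1)–(A2), with counts and pilots as in Section 3.1.1. For every $\sigma\ge1$,*

$$
|\mathbb E\hat\tau-\tau|\le\frac C{\sigma\sqrt\nu},\qquad
\sqrt{{\rm Var}\,\hat\tau}\le\frac{C\sigma^{K-1}e^{C_1\sigma^2\gamma^2}}{\sqrt\nu}.
$$

**Theorem 1.** *Fix $k,T,W\ge2$ and assume (A1)–(A3). There are $C,C_0$ such that, whenever $N\ge C_0d$ and $\bar n\ge C_0N\log N$, Poly-SALAD with the bandwidth in Appendix D.2 satisfies*

$$
\mathbb E\,L_S(\hat h)-\min_{h\in\mathcal H}L_S(h)\le C\Psi .
$$

Three effects determine this bound.

- **Averaging over cells** multiplies the standard deviation in Lemma 1 by $\sqrt{d/N}$ and leaves the bias unchanged.
- **Noise in the data** costs only a power of $\sigma$, because $F_J$ has degree at most $k-1$ in $u$. This gives the first term of (1).
- **Noise in the simulations** costs $e^{C_1\sigma^2\gamma^2}$, because $F_J$ is not polynomial in the nodes. This gives the second term.

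## 4 Lower Bounds: Hiding Signal among Simulations

### 4.1 Construction

Two sideband bins suffice. We describe the spectrum $(\frac{1+A}2,\frac{1-A}2)$ by its asymmetry $A$. In each cell the simulators have equally spaced asymmetries and alternating transfer factors:

$$
A_i=iMt,\qquad \tau_i=\tfrac12+\tfrac12(-1)^i\varsigma Mt,\qquad i=0,\dots,K. \tag{5}
$$

Here $M\le1/K$ is a scale, $t\in[-1,1]$ and $\varsigma=\pm1$. These values satisfy (A2).

We compare two populations of cells with different mean backgrounds. Signal is added so that every cell has the same probability in the signal region. A finite difference of order $K$ in the index of the correct simulator hides the discrepancy from the data sideband. When the simulations are finite, we also randomize $t$ and $\varsigma$ to hide it from the simulated samples. The two suppression factors multiply, which produces the crossover in (1).

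### 4.2 Theoretical Results

**Theorem 2.** *Fix $k,T,W\ge2$. There are $c,C_0>0$ such that $\mathcal E\ge c\Psi$ whenever $N\ge C_0d$ and $\bar n\ge C_0N\log N$. Hence $\mathcal E\asymp\Psi$ in this range.*

The theorem has three consequences within this range.

- **Comparable sample sizes.** If $n_{\rm sim}$ is at most a fixed multiple of $n$, then
$$\mathcal E\asymp\sqrt{\frac N{\bar n\log(N/d)}}.$$
Even with two simulators, the rate of [4] can be improved only by the factor $\sqrt{\log(N/d)}$.
- **Unlimited simulation.** If $n_{\rm sim}=\infty$, then
$$\mathcal E\asymp\big(\sqrt{d/n}\big)^{\frac1{k-1}}\big(\sqrt{N/n}\big)^{\frac{k-2}{k-1}}.$$
The dependence on $N$ disappears for two simulators. For three, the error is of order $(Nd)^{1/4}/\sqrt n$.
- **Simulation budget.** To reach the unlimited-simulation rate up to a constant, it is necessary and sufficient that $n_{\rm sim}$ be at least of order $n(N/d)^{1/(k-1)}$. No fixed ratio of simulation to data suffices as $N/d$ grows.

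The next example gives intuition for both terms and is not used in the proofs.

**Example 1.** Take known down, nominal and up variations with asymmetries $-M,0,M$ and transfer factors $\frac12+M,\frac12,\frac12+M$. All three satisfy $\tau=\frac12+A^2/M$. With $\nu$ events per cell and $M\le\nu^{-1/2}$, the unbiased estimate of this quadratic has standard deviation of order $1/(\nu M)$. Averaging over cells reduces this to $1/(\nu M\sqrt N)$, while ignoring the variations costs $M$. The two costs meet at $M=\nu^{-1/2}N^{-1/4}$, which is the order of $\varepsilon_3$ for $d=1$.

With two simulators the interpolant is linear, with slope $(\tau_1-\tau_0)/(A_1-A_0)$. A known slope is harmless by (A2). With finite simulation it is a ratio of noisy differences, and it is discontinuous where the simulators coincide. This is the source of the second term in (1).

The gain from interpolation shrinks as $k$ increases. With sufficiently many simulators and sideband bins there is no gain at all.

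**Theorem 3.** *There are absolute constants $c,C,C_0>0$ with the following property. If $W\ge2$, $n_{\rm sim}=\infty$, $N\ge C_0d$, $k\ge N/d$, $T\ge\log_2k$ and $n\ge C_0N\log k$, then*

$$
c\sqrt{\frac{N\log k}n}\le\mathcal E\le C\sqrt{\frac{N\log k}n}.
$$

*The upper bound is attained by selecting one simulator in each cell.*

## 5 Conclusions and Outlook

In a binned model of complementary simulators, we found the optimal generalization error for every fixed $k\ge2$. Improving on standard reweighting by more than a logarithmic factor requires much more simulation than data, and the eventual gain depends on $k$.

These are worst-case results, and we have not tested Poly-SALAD numerically. Open questions include 1) the sharp dependence on $k$ and $T$ between Theorems 2 and 3, 2) unbinned features with smoothness across cells, and 3) backgrounds that are mixtures of the simulators within a cell.

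## Appendix

Appendix A lists notation and Appendix B describes the subsampling. Appendix C proves three general lemmas, which Appendix D applies to the results in the main text.

## A Glossary

| Symbol | Meaning |
|---|---|
| $N$, $T$, $k=K+1$ | Numbers of cells, sideband bins and simulators |
| $d$ | Upper bound on the base-2 logarithm of the number of classifiers |
| $\bar n$, $\gamma^2$ | $\min(n,n_{\rm sim})$ and $\bar n/n_{\rm sim}$ |
| $\theta$, $\tau$ | Sideband spectrum and transfer factor |
| $\nu$, $\nu'$ | Per-cell subsample sizes for data and simulation |
| $\sigma$, $J$, $F_J$ | Bandwidth, retained simulators and interpolant |
| $B$ | Block size $\lfloor N/(2d)\rfloor$ in the lower bounds |
| $\Lambda$, $\Lambda'$ | Intensities $2n/N$ and $2n_{\rm sim}/N$ in the lower bounds |

## B Additional Algorithmic Details

In each cell, read events in order and never reuse one.

- From the data sideband, take $\lceil\nu\rceil$ events for the pilot. Then histogram a further ${\rm Poi}(\nu)$ events.
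- From each simulator, read ${\rm Poi}(\nu')$ events and count those in $SR$. After that, skip events in $SR$. Take $\lceil\nu'\rceil$ sideband events for the pilot and histogram a further ${\rm Poi}(\nu')$.

If any list runs out, output an arbitrary member of $\mathcal H$.

For the analysis, first generate the cell labels of all events and the $SR/SB$ labels of the data. Then fill each list from its own infinite i.i.d. sequence, and let the algorithm read beyond the end when necessary. The counts are now exactly independent Poisson variables and are independent of the pilots. The $\hat\tau(x)$ are independent of one another and of $\hat a$.

By (A3), the lists have expected lengths at least $40\nu$ for data and $40\nu'$ for simulation. Since $\tau_j\le1$, the expected numbers read are at most $2\nu+1$ and $5\nu'+2$. Chernoff bounds show that some list runs out with probability at most $CNe^{-c\nu}$. This is at most $C\bar n^{-1/2}$ when $\bar n\ge C_0N\log N$ and $C_0$ is large. The loss is bounded, so the idealization changes the expected error by at most $C\bar n^{-1/2}$.

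## C Additional Theoretical Results

### C.1 Interpolation and Unbiased Estimation

The following facts are classical. We include a proof of the form we need. An entire function has *exponential type* if it is bounded by $be^{b|z|}$ for some $b$.

**Lemma 2.** *Let $\psi$ and $F$ be entire functions of exponential type. The nodes below may be complex and may coincide.*

*(i) The polynomial (3) does not depend on the order of the nodes, and it equals $\psi$ at each node.*

*(ii) For $1\le i\le l$,*

$$
\int_{[y_0,\dots,y_l]}\nabla\psi\,[y_0-y_i]=\int_{[y_j:\,j\ne i]}\psi-\int_{[y_j:\,j\ne0]}\psi .
$$

*(iii) Let $X_i\sim{\rm Poi}(\lambda_i\vartheta_i)$ be independent. Let $Z_i$ be independent circularly symmetric complex Gaussians with $\mathbb E|Z_i|^2=\vartheta_i/\lambda_i$. Then (4) satisfies*

$$
\mathbb E\widehat F=F(\vartheta),\qquad\mathbb E|\widehat F|^2=\mathbb E|F(\vartheta+Z)|^2 .
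$$

*Proof.* Cauchy's estimates give $|\partial^\alpha F(0)|\le b^{|\alpha|+1}$ for some $b$. Therefore

$$
F(z)=\int e^{\zeta\cdot z}\sum_\alpha\partial^\alpha F(0)\,\zeta^{-\alpha}\,d\zeta,
$$

where $d\zeta$ is the uniform probability measure on the torus $|\zeta_i|=2b$. By Fubini's theorem it suffices to treat exponentials, and pairs of exponentials for the second moment.

For $\psi(y)=e^{\zeta\cdot y}$, the Hermite–Genocchi formula identifies $\int_{[y_0,\dots,y_l]}\psi$ with the divided difference of $\exp$ at the points $\zeta\cdot y_j$. Thus (3) is Newton's interpolation formula evaluated at $\zeta\cdot u$, which proves (i). Part (ii) is the recurrence for divided differences.

For $F_\zeta(z)=e^{\zeta\cdot z}$, formula (4) gives $\widehat{F_\zeta}=\prod_i(1+\zeta_i/\lambda_i)^{X_i}$. The Poisson generating function yields $\mathbb E\widehat{F_\zeta}=e^{\zeta\cdot\vartheta}$ and

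$$
\mathbb E\,\widehat{F_\zeta}\,\overline{\widehat{F_{\zeta'}}}
=\exp\sum_i\vartheta_i\big(\zeta_i+\bar\zeta'_i+\zeta_i\bar\zeta'_i/\lambda_i\big)
=\mathbb E\,F_\zeta(\vartheta+Z)\,\overline{F_{\zeta'}(\vartheta+Z)}.\qquad\square
$$

### C.2 From Transfer Factors to Classifiers

**Lemma 3.** *For any estimates $\hat\tau(x)$, the minimizer of $\hat L_S$ has expected generalization error at most*

$$
C\sqrt{d/n}+2\,\mathbb E\max_{h\in\mathcal H}\Big|\sum_x\hat a(x)\big(\hat\tau(x)-\tau(x)\big)\log(1-h(x))\Big|, \tag{6}
$$

*with $C$ absolute. Suppose also that the $\hat\tau(x)$ are independent of one another and of $\hat a$, with absolute bias at most $b$ and variance at most $V$. Under (A3), the second term is then at most $C(b+\sqrt{Vd/N})$.*

*Proof.* The error is at most $2\max_h|\hat L_S(h)-L_S(h)|$. If $\hat\tau$ is replaced by $\tau$, then $\hat L_S(h)$ is an average of $n$ bounded i.i.d. variables with mean $L_S(h)$. Hoeffding's maximal inequality gives (6).

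Since $\sum_x\hat a(x)\le1$, the biases contribute at most $Cb$. For the remainder, condition on $\hat a$ and put

$$
\xi_x=\hat a(x)\big(\hat\tau(x)-\mathbb E\hat\tau(x)\big),\qquad V'=V\sum_x\hat a(x)^2 .
$$

Split each $\xi_x$ according to whether $|\xi_x|$ exceeds $t=\sqrt{V'/d}$, and center both parts. The large parts have total expected absolute value at most $2V'/t$. By Bernstein's maximal inequality, the small parts contribute at most $C(\sqrt{V'd}+td)$. The total is $O(\sqrt{V'd})$. Finally, $\mathbb E\sum_x\hat a(x)^2\le W/N+1/n$, which is $O(1/N)$ in our range $n\ge N$. $\square$

### C.3 A Reduction to One Cell

A *configuration* $\omega$ lists the spectra and transfer factors of all simulators in one cell, subject to (A2), together with the correct index. Write $\theta(\omega)$ and $\tau(\omega)$ for the values at that index.

Put $\Lambda=2n/N$, $\Lambda'=2n_{\rm sim}/N$ and $B=\lfloor N/(2d)\rfloor$. Let $P_\omega$ be the law of independent Poisson counts with means $\Lambda\theta(\omega)$, $\Lambda'\theta_i$ and $\Lambda'\tau_i$, for $i=0,\dots,K$. When all configurations in use have the same simulators, we omit the simulator counts and allow $n_{\rm sim}=\infty$.

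Fix a reference $\omega_0$ whose law dominates those in use, and define

$$
Q(\omega,\omega')=\mathbb E_{\omega_0}\Big[\frac{dP_\omega}{dP_{\omega_0}}\frac{dP_{\omega'}}{dP_{\omega_0}}\Big].
$$

If the three vectors of Poisson means are $b$, $b+\delta$ and $b+\delta'$, direct summation gives

$$
Q=\exp\sum_{i:\,b_i>0}\delta_i\delta'_i/b_i. \tag{7}
$$

The next lemma combines Assouad's argument with two mixture priors [19].

**Lemma 4.** *Suppose $B\ge1$ and $(k+1)(2/e)^{\bar n}\le1/24$. Let $\Pi$ be a signed measure on configurations with total mass zero and total variation norm at most one. Suppose $|\tau(\omega)-\tau(\omega_0)|\le\Delta$ on its support. Put*

$$
\Gamma=\int\tau\,d\Pi,\qquad\chi^2=\iint Q\,d\Pi\,d\Pi .
$$

*If $\chi^2\le1/(32B)$ and $\Gamma\sqrt B\ge10\Delta$, then $\mathcal E\ge\Gamma/48$.*

*Proof.* **Priors.** Let $\Pi^\pm$ be the positive and negative parts of $\Pi$. They have equal mass, at most $\frac12$. Complete each to a probability measure $\Pi_\pm$ by adding an atom at $\omega_0$. Both mixtures $\int P_\omega\,d\Pi_\pm$ have density at least $\frac12$ with respect to $P_{\omega_0}$. The difference of their densities has squared $L^2(P_{\omega_0})$ norm $\chi^2$. Their Kullback–Leibler divergence, in either direction, is therefore at most $2\chi^2$.

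Form $d$ pairs of disjoint blocks, with $B$ cells in each block. A uniform vector $\eta\in\{0,1\}^d$ marks one block in each pair. Draw configurations $\omega_x$ independently, from $\Pi_-$ in marked blocks and from $\Pi_+$ in their partners. Leftover cells receive $\omega_0$.

**Instances.** Let $q_i(x,\cdot)$ be proportional to $(\theta_i(x),\tau_i(x))$, with one normalizing constant for each simulator. This constant lies in $[N,2N]$. Let $\bar\tau\le1$ be the supremum of $\tau(\omega)$ over the configurations in use, and set

$$
p(x,\cdot)=a\,\big(\theta(\omega_x),\bar\tau\big),\qquad a=\frac1{N(1+\bar\tau)}.
$$

Then $s(x)=a(\bar\tau-\tau(\omega_x))\ge0$, and (A1)–(A3) hold. Let $h_\eta$ equal $\frac34$ on the marked blocks and $\frac14$ elsewhere. Take $\mathcal H=\{h_\eta\}$, and write the output of a method as $h_{\hat\eta}$.

**Testing.** First suppose we observe the Poisson counts. The pairs of blocks are independent, and the two values of $\eta_i$ give laws with divergence at most $4B\chi^2\le\frac18$. By Pinsker's inequality, any guess of $\eta_i$ errs with probability at least $\frac38$.

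Now append independent ${\rm Poi}(\Lambda\bar\tau)$ counts for the data in $SR$, which carry no information. Each sample has a Poisson number of events, with mean at least twice the required size. Ordering the events randomly and discarding the surplus reproduces the i.i.d. experiment, except with probability at most $(k+1)(2/e)^{\bar n}$. Hence $\Pr(\hat\eta_i\ne\eta_i)\ge\frac13$ in the original experiment.

**Loss.** Let $G_i$ be the sum of $\tau(\omega_x)$ over the unmarked block of pair $i$, minus the sum over the marked block. Then $\mathbb EG_i=B\Gamma$ and ${\rm Var}\,G_i\le2B\Delta^2$. By (2),

$$
L_S(h_{\hat\eta})-L_S(h_\eta)=a\log3\sum_i\mathbf 1\{\hat\eta_i\ne\eta_i\}\,G_i .
$$

Each summand has expectation at least $B\Gamma/3-\Delta\sqrt{2B}\ge B\Gamma/6$. The claim follows from $a\ge1/(2N)$, $dB\ge N/4$ and $\min_hL_S(h)\le L_S(h_\eta)$. $\square$

The condition on $\bar n$ in Lemma 4 holds under the hypotheses of Theorems 2 and 3 once $C_0$ is large.

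## D Proofs

### D.1 Proof of Lemma 1

**Smoothing.** By the Paley–Wiener theorem, $\kappa$ is entire. Each of its derivatives is bounded by $C_r(1+|z|)^{-r}e^{C|{\rm Im}\,z|}$ for every $r$. Thus $f_\sigma$ is entire of exponential type. Since $f$ is Lipschitz, $|f_\sigma-f|\le C/\sigma$ at real points. Placing one derivative on $f$ and the rest on the kernel gives

$$
|\partial^\alpha f_\sigma(z)|\le C\sigma^{|\alpha|-1}e^{C\sigma|{\rm Im}\,z|},\qquad1\le|\alpha|\le K. \tag{8}
$$

By (3), each $F_J$ is also entire of exponential type, jointly in $(u,v)$, and is real at real points.

**Pilots.** Let $j^\star$ be the correct index. Put $\rho_j=\sqrt\nu\,|\theta-\theta_j|$ and $\xi=\max_j|\hat\rho_j-\rho_j|$. By Hoeffding's inequality, every fixed moment of $\xi$ is bounded by a constant. Since $\rho_{j^\star}=0$, we have $\hat\rho_{j^\star}\le\xi$. Consequently

$$
\rho_j\le R+2\xi\ \text{ for all }j\in J,\qquad j^\star\notin J\ \Longrightarrow\ \xi>R. \tag{9}
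$$

**A pointwise bound.** Let $Z=(Z_u,Z_v)$ be any complex vector, and put $(u,v)=\vartheta+Z$ and $Y=1+\xi+|Z|$. Let $U$ denote a quantity of the form $Ce^{C\sigma|Z_v|}$, with constants that may change between occurrences. We claim that

$$
|F_J(\vartheta+Z)-f_\sigma(\vartheta)|\le U\sigma^{K-1}Y^K. \tag{10}
$$

In (3), $f_\sigma(\cdot,v)$ and its derivatives are evaluated only at convex combinations of the nodes. The imaginary parts of these arguments have norm at most $2|Z_v|$, whatever $Z_u$ is. So by (8), derivatives of order $l\ge1$ are at most $U\sigma^{l-1}$ there. By (9), $|u-v_j|\le2RY$ for $j\in J$.

Using Lemma 2(i), list $j^\star$ first if it belongs to $J$. Relabel the nodes in the chosen order as $v_0,v_1,\dots$. We bound the terms of (3) by their order $l$.

*Order $0$.* By (8), $|f_\sigma(v_0,v)-f_\sigma(\vartheta)|\le U(\rho_0+|Z|)$. If $j^\star\in J$, then $\rho_0=0$. Otherwise (9) gives $\rho_0\le3\xi$. In both cases the difference is at most $UY$.

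*Orders $1\le l\le K-1$.* The term is at most $U\sigma^{l-1}(RY)^l$. Since $R^l\le\sigma$, this is at most $U\sigma^{K-1}Y^K$.

*Order $K$.* This term occurs only when all simulators are retained, so the first node is the correct one. Hence $z_0=u-v_0$ satisfies $|z_0|\le|Z|$. Substitute $u-v_i=z_0+(v_0-v_i)$ for $1\le i\le K-1$ and expand multilinearly.

The summand in which every direction is $z_0$ is at most $U\sigma^{K-1}|Z|^K$. Other summands occur only for $K\ge2$, and each contains a direction $v_0-v_i$. Lemma 2(ii) removes that derivative. It leaves two integrals of a derivative of order $K-1$, in directions of length at most $4RY$. Each is at most

$$
U\sigma^{K-2}(RY)^{K-1}\le U\sigma^{K-1}Y^K .
$$

This proves (10).

**Variance.** Condition on the pilots and apply Lemma 2(iii) to $F_J-f_\sigma(\vartheta)$. The coordinates of $Z_u$ have variance at most one. Those of $Z_v$ have variance at most $\nu/\nu'=\gamma^2$. By (10) and the Cauchy–Schwarz inequality,

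$$
\mathbb E\big(\widehat{F_J}-f_\sigma(\vartheta)\big)^2
\le C\sigma^{2K-2}\,\mathbb E\big[Y^{2K}e^{C\sigma|Z_v|}\big]
\le C\sigma^{2K-2}e^{C\sigma^2\gamma^2}.
$$

**Bias.** Given the pilots, $\widehat{F_J}$ has mean $F_J(\vartheta)$. By Lemma 2(i), this equals $f_\sigma(\vartheta)$ whenever $j^\star\in J$. Using (9), (10) at $Z=0$, and $R^{K^2}=\sigma^K$, we obtain

$$
|\mathbb E\widehat{F_J}-f_\sigma(\vartheta)|
\le C\sigma^{K-1}\,\mathbb E\big[(1+\xi)^K(\xi/R)^{K^2}\big]\le C/\sigma .
$$

Also $|f_\sigma(\vartheta)-\sqrt\nu\,\tau|\le C/\sigma$. Dividing by $\sqrt\nu$ gives both claims. $\square$

### D.2 Proof of Theorem 1

We may take $C_1\ge1$ in Lemma 1. Put $r=(d/N)^{1/(2K)}$ and $t=\gamma/r=\varepsilon_{\rm sim}/\varepsilon_k$. Lemmas 1 and 3 and Appendix B bound the expected error by

$$
C\sqrt{\frac d{\bar n}}+\frac C\sigma\sqrt{\frac N{\bar n}}\,\Big[1+(\sigma r)^Ke^{C_1\sigma^2\gamma^2}\Big].
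$$

The first term is at most $C\varepsilon_k$.

If $\log t\le2C_1$, choose $\sigma=1/r\ge1$. The bracket equals $1+e^{C_1t^2}$, which is bounded. The second term is then at most $C\varepsilon_k$.

Otherwise choose $\sigma=\gamma^{-1}\sqrt{\log t/(2C_1)}\ge1$. The bracket is at most

$$
1+\big(\sqrt{\log t}/t\big)^K\sqrt t\le2 .
$$

The second term is then at most $C\varepsilon_{\rm sim}/\sqrt{\log t}$. In both cases the total is at most $C\Psi$. $\square$

### D.3 Proof of Theorem 2

Use two sideband bins and give any others probability zero. Let $\omega(t,\varsigma,j)$ be the configuration (5) with correct index $j$. The finite-difference weights

$$
\beta_j=(-1)^j2^{-K}\binom Kj
$$

satisfy $\sum_j|\beta_j|=1$ and annihilate polynomials of degree less than $K$. Therefore

$$
\Phi(y):=\sum_{j,j'}\beta_j\beta_{j'}e^{jj'y}=\sum_{l\ge K}\Big(\sum_j\beta_jj^l\Big)^2\frac{y^l}{l!}, \tag{11}
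$$

and the coefficient of $y^l$ lies in $[0,K^{2l}/l!]$. We take $C_0$ large, so that $B$ is large.

**Known simulators.** Fix $t=\varsigma=1$, let $\omega_0=\omega(1,1,0)$, and give $\omega(1,1,j)$ the signed mass $\beta_j$. Then $\Gamma=M/2$, and we may take $\Delta=M$. By (7), $\chi^2=\Phi(\Lambda M^2)$.

Choose $M$ by $K^2\Lambda M^2=(100B)^{-1/K}$. Then $KM\le1$, and (11) gives

$$
\chi^2\le\frac e{100B}\le\frac1{32B}.
$$

For $B\ge400$, Lemma 4 yields

$$
\mathcal E\ge c\sqrt{N/n}\,(d/N)^{1/(2K)} \tag{12}
$$

for every $n_{\rm sim}$. This proves the theorem when $n_{\rm sim}=\infty$.

**Finite simulation.** Let $D\ge2$ be an integer. Bernstein's inequality says that $|\psi'(0)|\le D\max_{[-1,1]}|\psi|$ for polynomials of degree at most $D$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-1,1]$, of total variation norm at most one, with

$$
\int t\,d\mu=\frac1D,\qquad\int t^l\,d\mu=0\quad(2\le l\le D).
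$$

Let $\Pi$ be the image of the signed measure $\mu(dt)\cdot\frac\varsigma2\cdot\beta_j$ under the map $(t,\varsigma,j)\mapsto\omega(t,\varsigma,j)$. Take $\omega_0=\omega(0,1,0)$. Then $\Pi$ has mass zero and norm at most one. Moreover $\Gamma=M/(2D)$, and we may take $\Delta=M/2$.

Write $y=\Lambda'M^2tt'$. We compute $Q$ in two cases.

*Case $n_{\rm sim}\ge n$.* By (7),

$$
Q=\exp\Big\{y\Big(\gamma^2jj'+\sum_ii^2+\tfrac k2\varsigma\varsigma'\Big)\Big\}.
$$

The three terms come from the data sideband, the simulated sidebands and the simulated signal regions. Summing against the weights of $j,j',\varsigma,\varsigma'$ gives

$$
H(y)=\Phi(\gamma^2y)\,e^{y\sum_ii^2}\sinh(ky/2).
$$

*Case $n_{\rm sim}<n$.* Here $\gamma=1$. Modify the configurations by setting $A_i=(i-j)Mt$. This preserves (A2), $\Gamma$ and $\Delta$. The data now have asymmetry zero in every configuration, so the same summation gives

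$$
H(y)=\sinh(ky/2)\sum_{j,j'}\beta_j\beta_{j'}\,e^{y\sum_i(i-j)(i-j')}.
$$

In both cases, $H$ has two factors that vanish at zero. Using (11) in the first case, and $kK^2+k/2\le k^3$ in both, we get

$$
H(y)=\sum_{l\ge2}H_ly^l,\qquad|H_l|\le\gamma^{2K}\frac{k^{3l}}{l!}.
$$

Choose $M$ by $k^3\Lambda'M^2=D/e^2$. The moment conditions on $\mu$ and the bound $l!\ge(l/e)^l$ give

$$
\chi^2=\sum_{l>D}H_l(\Lambda'M^2)^l\Big(\int t^l\,d\mu\Big)^2
\le\gamma^{2K}\sum_{l>D}e^{-l}\le\gamma^{2K}e^{-D}.
$$

Now take $D=\lceil\log(e+32B\gamma^{2K})\rceil$, so that $\chi^2\le1/(32B)$. Since $D\le1+\log(e+32B)$, we have $\sqrt B\ge10D$ for large $B$. This is the remaining condition in Lemma 4. Also $\Lambda'\ge2C_0\log N$, so $KM\le1$ and the configurations are valid.

Finally, $B\gamma^{2K}\le(\varepsilon_{\rm sim}/\varepsilon_k)^{2K}$, so $D\le C\log(e+\varepsilon_{\rm sim}/\varepsilon_k)$. Lemma 4 gives

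$$
\mathcal E\ge\frac M{96D}\ge\frac{c\,\varepsilon_{\rm sim}}{\sqrt{\log(e+\varepsilon_{\rm sim}/\varepsilon_k)}}. \tag{13}
$$

If $n_{\rm sim}\ge n$, then (12) and (13) are the two terms of $\Psi$. If $n_{\rm sim}<n$, then $\varepsilon_{\rm sim}\ge\varepsilon_k$, and (13) alone is at least $c\Psi$. $\square$

### D.4 Proof of Theorem 3

All constants in this proof are absolute.

**Upper bound.** We use minimum-distance selection [20]. In each cell, consider the at most $k^2$ sets of bins on which one simulated spectrum exceeds another. Select the simulator $\hat j$ whose largest discrepancy from the empirical data spectrum on these sets is smallest.

By (A1), $|\theta_{\hat j}-\theta|$ is at most four times the largest empirical error on these sets. Given $n_x\ge1$ sideband events, its expectation is at most $C\sqrt{\log k/n_x}$. Put $\hat\tau=\tau_{\hat j}$. By (A2) and the Cauchy–Schwarz inequality,

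$$
\mathbb E\sum_x\hat a(x)\,|\hat\tau(x)-\tau(x)|
\le\frac{C\sqrt{\log k}}n\,\mathbb E\sum_x\sqrt{n_x}
\le C\sqrt{\frac{N\log k}n}.
$$

Now apply (6) and $d\le N$.

**Lower bound.** Let $\ell=\lfloor\log_4k\rfloor\ge1$. Choose a maximal subset of $[-1,1]^\ell$ that contains zero and has pairwise $\ell_1$ distances greater than $\ell/(4e)$. Balls of that radius around its points cover the cube. Each has volume $(\ell/(2e))^\ell/\ell!\le2^{-\ell}$, so there are at least $4^\ell$ points. Keep exactly $4^\ell$ of them, denoted $u_j$, including $u_0=0$.

Polynomials of degree at most $\ell$ in $\ell$ variables form a space of dimension $\binom{2\ell}\ell<4^\ell$. Hence there are weights $\beta_j$ on the points $u_j$, with $\sum_j|\beta_j|=1$, that annihilate all these polynomials.

Choose $M$ by $\Lambda M^2=\ell/(100e)$. The assumption on $n$ ensures $M\le1$. Use $2\ell\le T$ sideband bins, indexed by $(i,\pm)$, and set

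$$
\theta_j(i,\pm)=\frac{1\pm Mu_{j,i}}{2\ell},\qquad
\tau_j=\frac12+\frac M{8e}\,{\rm sign}(\beta_j).
$$

Any remaining simulators are copies of simulator $0$. Distinct spectra are at distance at least $M/(4e)$, so (A2) holds.

Let $\Pi$ give mass $\beta_j$ to the configuration with correct index $j$, and take index $0$ as the reference. Then $\Gamma=M/(8e)$, and we may take $\Delta=M/(4e)$. By (7), $Q=\exp(\Lambda M^2\langle u_j,u_{j'}\rangle/\ell)$. The weights cancel all terms of its power series through degree $\ell$, so

$$
\chi^2\le\sum_{l>\ell}\frac{(\Lambda M^2)^l}{l!}\le2\cdot100^{-\ell-1}\le\frac1{32B}.
$$

The last step uses $B\le k/2<4^{\ell+1}/2$. For $B\ge400$, Lemma 4 gives $\mathcal E\ge\Gamma/48\ge c\sqrt{N\log k/n}$. $\square$
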